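\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}

\title{On Attainable Efficiency Gains from Local Overidentification in Causal Inference and Data Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local overidentification promises more precise estimators and testable restrictions. This paper determines how much of that promise can be kept by procedures that are valid uniformly over the model. We study conditional mean restrictions whose unknown functions have H\"older smoothness $s=(s_1,\dots,s_k)$ in $d$ covariates. Under rank conditions, and away from critical values of $s$, we find the exact local asymptotic minimax variance and the exact maximin local power of specification tests. Both are obtained by adding to the tangent space every higher derivative of the model whose multi-index $\gamma$ satisfies $\gamma\cdot s<d/2$. As smoothness falls, the best variance rises in steps from the semiparametric bound through a sequence of Bhattacharyya-type bounds. An explicit estimator attains each step, with no smoothness of the covariate density or the conditional variance. We apply the results to (1) trials with external controls, (2) bridge function models with categorical proxies, and (3) long-term effects on durations. In the last model, overidentification restores root-$n$ inference below the usual threshold $s=d/4$, and we compute its cost in variance.
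\end{abstract}

\section{Introduction}

A semiparametric efficiency bound is computed along one-dimensional paths through the true distribution. It takes the same value whether the nuisance functions are easy or hard to learn. Applied work, meanwhile, often fits those functions flexibly in many covariates and needs confidence intervals that are reliable over a large class of them.

This matters for the theory of local overidentification. \citet{CS} show that efficiency gains and locally powerful specification tests both exist exactly when the tangent space is not full. \citet{CX} bring this theory to causal inference. They study the gains available in negative control and long-term models, and they recommend building overidentified models where possible. That recommendation raises a question which tangent spaces cannot answer. Given what is assumed about the nuisance functions, how much of the gain can a uniformly valid procedure collect?

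We answer this question for models of the form $\E[W|X]=p(\eta(X))$. Here $p$ is known, and the components of $\eta$ are unknown functions of $d$ covariates with smoothness $s_1,\dots,s_k$. The classical bound minimizes a variance subject to one linear equation for each first derivative of $p$. We show that the attainable bound solves the same problem with one more equation for each higher derivative $\partial^\gamma p$ such that $\gamma\cdot s<d/2$. No estimator has smaller local minimax risk (Theorem \ref{thm:lower}). A single estimator attains the bound and gives uniformly valid intervals (Theorem \ref{thm:upper}). The same derivatives determine the best local power of specification tests, which yields a uniform version of the Chen--Santos equivalence (Theorem \ref{thm:test}).

In a just-identified model, the attainable bound is either the classical bound or infinity. In an overidentified model it can lie strictly between them, on open sets of smoothness values. Some of the overidentifying restrictions must then be spent on removing bias, and only the remaining ones reduce variance or can be tested. A parameter can therefore have a root-$n$, uniformly asymptotically normal estimator although its semiparametric bound cannot be attained uniformly.

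That efficiency bounds may be unattainable is known from \citet{RB} and \citet{RR}. For the average treatment effect under unconfoundedness, \citet{RTLV} show that root-$n$ estimation fails when two smoothness indices sum to less than $d/2$. \citet{LMNR} attain the classical bound above that threshold without smoothness of the covariate density. This threshold is a special case of our results. \citet{SP} prove that conditional independence has no uniformly valid test with power in the absence of further restrictions. \citet{GR} study a different failure of local inference, which is caused by ill-posedness.

The higher-order equations also have a history. They appear in the bounds of \citet{Bh} for unbiased estimators, the projected scores of \citet{WL}, and the higher-order orthogonal moments of \citet{MSZ} and \citet{BJW}. \citet{JMS} study the rates that such moments deliver in the partially linear model. Our contribution is to show exactly which of these equations are unavoidable, and that they determine the minimax constant among all estimators. The lower bound combines the random perturbations of \citet{BM} and \citet{RTLV}, moment matching as in \citet{LNS}, and the observation of \citet{Ch} that heterogeneity generates second-derivative scores. The estimator uses the split-panel jackknife of \citet{DJ}.

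Section \ref{sec:review} sets up the model, and Section \ref{sec:main} gives the general results. Sections \ref{sec:uc}, \ref{sec:nc} and \ref{sec:lt} treat the three applications. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{Review: Conditional mean models and the classical bound}\label{sec:review}

\paragraph{Statistical model.} We observe $n$ iid copies of a vector $O$. It contains covariates $X\in[0,1]^d$ and determines a bounded vector $W\in\R^{d_W}$. The restriction and the parameter are
\begin{align}\label{eq:model}
\E[W|X]=p(\eta(X)),\qquad \mu(P)=\E[\chi(\eta(X))].
\end{align}
The maps $p$ and $\chi$ are known and infinitely differentiable on an open set $\Theta\subset\R^k$, and $\chi$ is real valued. The map $p$ is one-to-one, and its Jacobian $\nabla p$ has rank $k$. If the variables other than $X$ are categorical and $W$ lists their indicators, then (\ref{eq:model}) says that their conditional distribution lies on a given smooth surface.

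For $a>0$, write $a=m+b$ with $m$ an integer and $b\in(0,1]$. The H\"older norm $\|\cdot\|_a$ is the largest supremum norm of the derivatives of order at most $m$, plus the largest $b$-H\"older constant of those of order $m$. Fix a compact convex set $K\subset\Theta$, a constant $L>1$ and $s\in(0,\infty)^k$. Let $\Sigma(X)=\Var(W|X)$.

\begin{definition}
The model $\mathbf{P}_s$ consists of the distributions satisfying (\ref{eq:model}) for which $\eta$ takes values in $K$, $\|\eta_i\|_{s_i}\le L$ for all $i$, the density of $X$ lies in $[1/L,L]$, and the eigenvalues of $\Sigma(X)$ are at least $1/L$. A distribution is interior if these conditions hold with a smaller $L$ and with the interior of $K$.
\end{definition}

\paragraph{Local overidentification.} Let $L^2_0(P)$ be the space of square integrable functions with mean zero. At an interior $P$, the tangent space consists of those $g\in L_0^2(P)$ for which $\Cov(W,g|X)\in\Ran\nabla p(\eta(X))$. Thus $P$ is locally overidentified when $d_W>k$. The classical efficiency bound \citep{Cham,AC} is
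\begin{align*}
\sigma^2_{\rm cl}(P)=\Var\chi(\eta(X))+\E\Big[\min\big\{\lambda'\Sigma(X)\lambda:\ \nabla p(\eta(X))'\lambda=\nabla\chi(\eta(X))\big\}\Big].
\end{align*}

\paragraph{Local uniformity.} We judge a procedure at $P_0$ by its worst performance on
\begin{align*}
\mathbf{B}_\delta(P_0)=\{P\in\mathbf{P}_s:\ P\ll P_0,\ |dP/dP_0-1|\le\delta\},
\end{align*}
where $\delta>0$ is arbitrarily small. Throughout, $\mathcal N$ is a standard normal variable with distribution function $\Phi$ and quantiles $z_\alpha$.

\section{The attainable efficiency bound}\label{sec:main}

For a multi-index $\gamma\in\{0,1,\dots\}^k$, write $|\gamma|=\sum_i\gamma_i$ and $\gamma\cdot s=\sum_i\gamma_is_i$. Define the finite sets
\begin{align*}
\Gamma(r)=\{\gamma:|\gamma|=1\}\cup\{\gamma:|\gamma|\ge2,\ \gamma\cdot s<r\},\qquad \Gamma=\Gamma(d/2).
\end{align*}
Let $\nabla_sp$ be the matrix with columns $\partial^\gamma p$, $\gamma\in\Gamma$, and let $\nabla_s\chi$ be the vector with entries $\partial^\gamma\chi$. The central system of equations for $\lambda\in\R^{d_W}$ is
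\begin{align}\label{eq:orth}
\nabla_sp(\theta)'\lambda=\nabla_s\chi(\theta).
\end{align}
To interpret it, consider the signal $\chi(\theta)+\lambda'(W-p(\theta))$. When the true nuisance value is $\tilde\theta$, its bias is
\begin{align}\label{eq:bias}
\chi(\theta)+\lambda'\big(p(\tilde\theta)-p(\theta)\big)-\chi(\tilde\theta).
\end{align}
System (\ref{eq:orth}) says that the Taylor expansion of (\ref{eq:bias}) contains no monomial $(\tilde\theta-\theta)^\gamma$ with $\gamma\in\Gamma$.

\begin{definition}
With $\min\emptyset=\infty$, the attainable bound and the enlarged tangent space are
\begin{align*}
\sigma^2_s(P)&=\Var\chi(\eta(X))+\E\Big[\min\big\{\lambda'\Sigma(X)\lambda:\ \lambda\text{ solves (\ref{eq:orth}) at }\theta=\eta(X)\big\}\Big],\\
\mathscr{T}_s(P)&=\big\{g\in L_0^2(P):\ \Cov(W,g|X)\in\Ran\nabla_sp(\eta(X))\text{ a.s.}\big\}.
\end{align*}
\end{definition}

The threshold $d/2$ arises as follows. Observations are about $n^{-1/d}$ apart, and on that scale $\eta_i$ can fluctuate by $n^{-s_i/d}$. Slightly finer fluctuations look like unobserved heterogeneity. Their moment of order $\gamma$ shifts the mean of $W$ in the direction $\partial^\gamma p$ by nearly $n^{-\gamma\cdot s/d}$. This shift exceeds the sampling error when $\gamma\cdot s<d/2$.

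\begin{theorem}\label{thm:lower}
Let $P_0$ be interior, let $\delta>0$, and let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing and lower semicontinuous. Every sequence of estimators satisfies
\begin{align*}
\liminf_{n\to\infty}\ \sup_{P\in\mathbf{B}_\delta(P_0)}\E_P\,\ell\big(\sqrt n\,|\hat\mu-\mu(P)|\big)\ \ge\ \E\,\ell\big(\sigma_s(P_0)|\mathcal N|\big).
\end{align*}
If $\sigma_s(P_0)=\infty$, the right side is read as $\sup\ell$.
\end{theorem}

Taking $\ell(x)=\one\{x>c\}$ shows that an interval of half-length $c/\sqrt n$ has asymptotic worst-case coverage at most $2\Phi(c/\sigma_s)-1$. When $\sigma_s>\sigma_{\rm cl}$, an interval of the classical efficient length therefore undercovers, however it is centered.

To attain the bound, we use the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item Noncritical smoothness: if $|\gamma|\ge2$ and $\gamma\cdot s=d/2$, then $\partial^\gamma p$ and $\partial^\gamma\chi$ vanish identically.
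\item Constant rank: $\rank\nabla_sp(\theta)$ is constant on $\Theta$.
\item Nuisance signals: for each $i$, there is a smooth $\lambda_i:\Theta\to\R^{d_W}$ with $\lambda_i(\theta)'\partial^\gamma p(\theta)=\partial^\gamma\theta_i$ for all $\gamma\in\Gamma(s_i)$.
\end{enumerate}
Condition (C1) holds for almost every $s$. Condition (C3) prevents a rough component of $\eta$ from contaminating the estimate of a much smoother one. It is automatic if $\max_is_i\le2\min_is_i$, and in particular under common smoothness. In that case $\Gamma(s_i)$ has only first-order indices, and the $\lambda_i'$ can be taken as the rows of $(\nabla p'\nabla p)^{-1}\nabla p'$.

\begin{theorem}\label{thm:upper}
Suppose that (C1)--(C3) hold and that (\ref{eq:orth}) is solvable at every $\theta\in\Theta$. There are estimators $\hat\mu$ and $\hat\sigma$, not depending on $P_0$, with the following properties.
\begin{enumerate}[label=(\roman*)]
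\item The risk $n\E_P(\hat\mu-\mu(P))^2$ is bounded uniformly in $n$ and $P\in\mathbf{P}_s$. At every interior $P_0$,
\begin{align*}
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathbf{B}_\delta(P_0)}n\,\E_P(\hat\mu-\mu(P))^2=\sigma_s^2(P_0).
\end{align*}
\item Under each $P\in\mathbf{P}_s$, $\hat\sigma\to\sigma_s(P)$ in probability. For each $c>0$, the coverage of $\hat\mu\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ tends to $1-\alpha$ uniformly on $\{P\in\mathbf{P}_s:\sigma_s(P)\ge c\}$.
\end{enumerate}
\end{theorem}

If $d_W=k$, the first-order equations determine $\lambda$, so $\sigma_s$ equals $\sigma_{\rm cl}$ or $\infty$. Intermediate values thus require overidentification. Under common smoothness $s_i=s$, the set $\Gamma$ contains all indices of order at most
\begin{align}\label{eq:m}
m=\max\{1,\lceil d/(2s)\rceil-1\}.
\end{align}
If the derivatives of $p$ of orders $1,\dots,m$ are linearly independent, then (\ref{eq:orth}) is solvable for every $\chi$. Enough overidentification of this kind makes every parameter in (\ref{eq:model}) root-$n$ estimable, even when $s<d/4$.

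\paragraph{The estimator.} Divide $[0,1]^d$ into cubes that hold about $n^\epsilon$ observations each, for a small $\epsilon>0$. Let $\Lambda$ be the matrix with rows $\lambda_i'$. Let $\lambda(\theta,x)$ be the solution of (\ref{eq:orth}) with the smallest estimated variance. Within each cube, proceed as follows.
\begin{enumerate}[label=(\arabic*)]
\item Obtain a constant pilot $\hat\eta$ by inverting $p$ at the sample mean of $W$.
\item Update $\hat\eta$ a fixed number of times by regressing $\hat\eta(X)+\Lambda(\hat\eta(X))(W-p(\hat\eta(X)))$ on polynomials in $X$.
\item Average $\chi(\hat\eta(X))+\lambda(\hat\eta(X),X)'(W-p(\hat\eta(X)))$.
\item Repeat these steps on halves, quarters, and so on, of the cube's observations, and take a jackknife combination.
\end{enumerate}
The estimator averages the results over cubes. The jackknife removes the bias from sampling error in $\hat\eta$. System (\ref{eq:orth}) removes the bias from the part of $\eta$ that the polynomials miss. The Appendix gives the exact definition.

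\paragraph{Specification tests.} Call a sequence of tests $\phi_n$ uniformly valid if $\limsup_n\sup_{P\in\mathbf{P}_s}\E_P\phi_n\le\alpha$, where $\alpha\in(0,1/2)$. Take a bounded $g$ with $\E_{P_0}[g|X]=0$. The guaranteed local power against $g$ at $P_0$ is
\begin{align*}
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{P\in\mathbf{B}_\delta(P_0)}\E_{P+gP_0/\sqrt n}\,\phi_n .
\end{align*}

\begin{theorem}\label{thm:test}
Suppose that (C1)--(C3) hold with $\chi=0$, and let $P_0$ be interior. The largest guaranteed local power against $g$ among uniformly valid tests is
\begin{align*}
\Phi\big(\operatorname{dist}(g,\mathscr{T}_s(P_0))-z_{1-\alpha}\big),
\end{align*}
where the distance is taken in $L^2(P_0)$. Moreover, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\rank\nabla_sp<d_W$;
\item some uniformly valid test has guaranteed local power above $\alpha$ against some $g$;
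\item the mean of some coordinate of $W$ has a local minimax variance smaller than the variance of that coordinate.
\end{enumerate}
\end{theorem}

The number of usable overidentifying restrictions at each $x$ is therefore $d_W-\rank\nabla_sp$, in place of the classical count $d_W-k$.

\section{Unconfoundedness and external controls}\label{sec:uc}

Let $D$ be a binary treatment and $Y$ a bounded outcome. Under unconfoundedness, $\E[Y(1)]$ fits (\ref{eq:model}) with $W=(D,DY)$, $p(e,h)=(e,eh)$ and $\chi=h$. This model is just identified, and the bias (\ref{eq:bias}) of its only first-order solution is $(\tilde e-e)(\tilde h-h)/e$. Hence $\sigma_s=\sigma_{\rm cl}$ if $s_e+s_h>d/2$, and $\sigma_s=\infty$ if $s_e+s_h<d/2$. This is the known threshold.

Now combine a randomized trial with untreated external units, as in \citet{LMLZ}. Let $R$ indicate trial membership, and let $\pi(X)=\E[R|X]\in(0,1)$. Trial members are treated with a known probability $e\in(0,1)$. Let $h_j(X)=\E[Y|X,R=1,D=j]$. The external controls are assumed comparable, meaning that $\E[Y|X,R=0]=h_0(X)$. Then
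\begin{align*}
W&=\big(R,\ RD,\ RDY,\ R(1-D)Y,\ (1-R)Y\big),\\
p(\pi,h_1,h_0)&=\big(\pi,\ e\pi,\ e\pi h_1,\ (1-e)\pi h_0,\ (1-\pi)h_0\big).
\end{align*}
We take $\chi=\pi(h_1-h_0)$, so $\mu$ is the average effect in the trial population times the trial share. Let $v_1$, $v_0$ and $v_*$ be the variances of $Y$ given $X$ among the treated, the trial controls and the external controls.

\begin{theorem}\label{thm:uc}
If $s_\pi+s_{h_0}\ne d/2$, the conditions of Theorem \ref{thm:upper} hold, and
\begin{align*}
\sigma_s^2=\Var[R(h_1-h_0)]+\E\left[\frac{\pi v_1}{e}+\frac{\pi^2}{(1-e)\pi/v_0+\one\{s_\pi+s_{h_0}>d/2\}(1-\pi)/v_*}\right].
\end{align*}
\end{theorem}

Above the threshold, the whole gain from external controls is attainable. Below it, root-$n$ inference remains possible, but it is optimal to discard the external outcomes even though comparability holds exactly. For example, take equal constant variances, no treatment effect and constant $\pi$. Below the threshold, $\sigma_s^2/\sigma_{\rm cl}^2$ tends to $1/(1-e)$ as $\pi\to0$.

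\section{Negative control and related bridge models}\label{sec:nc}

Let $V$ and $Z$ be categorical, with $V$ taking at least two values. Let $A$ and $R$ be indicators, and let $Y$ be bounded. We consider the statistical model defined by
\begin{align*}
\E[A(Y-h(V,X))\,|\,Z,X]=0,\qquad \mu=\E[R\,h(V,X)].
\end{align*}
With $A=D$ and $R=1$, this is the bridge equation for $\E[Y(1)]$ in the negative control model \citep{MGT,SMNT}. It also covers the long-term model of \citet{IKMW} with categorical short-term outcomes $S_1,S_2,S_3$. There $V=(S_3,S_2)$ and $Z=(S_2,S_1)$, while $A$ and $R$ mark the treated units of the observational and experimental samples. These are the two overidentified designs studied by \citet{CX}.

Let $W$ collect the variables $A\one\{Z=z,V=v\}$, $A\one\{Z=z\}Y$ and $R\one\{V=v\}$. Their conditional means are $t_{zv}$, $\sum_vt_{zv}h_v$ and $\pi_v$, and $\chi=\sum_v\pi_vh_v$. We omit logically impossible pairs $(z,v)$, and we omit one of the $\pi_v$ if $R\equiv1$. The matrix $(t_{zv})$ has full column rank on $\Theta$.

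Give $h$ smoothness $s_h$, give $\pi$ smoothness $s_\pi$, and give row $z$ of $t$ smoothness $s_z$. Define the usable exposure levels by $\mathcal Z^*=\{z:s_z+s_h>d/2\}$.

\begin{theorem}\label{thm:nc}
Suppose that no $s_z+s_h$ equals $d/2$. If $s_\pi+s_h<d/2$, then $\sigma_s=\infty$. If $s_\pi+s_h>d/2$, then
\begin{align*}
\sigma_s^2=\inf_q\ \Var\big[R\,h(V,X)+A\,q(Z,X)(Y-h(V,X))\big],
\end{align*}
where $q$ ranges over the functions with $\sum_zq(z,x)t_{zv}(x)=\pi_v(x)$ for all $v$, and $q(z,x)=0$ for $z\notin\mathcal Z^*$. In the second case, the conditions of Theorem \ref{thm:upper} hold if the rows of $t$ in $\mathcal Z^*$ have full column rank on $\Theta$.
\end{theorem}

When $t$ and $\pi$ share one noncritical smoothness index, the efficiency gain is free. The classical bound is attainable whenever root-$n$ estimation is possible at all, however rough the optimal weights are as functions of $x$. When the rows of $t$ differ in smoothness, only the levels in $\mathcal Z^*$ contribute.

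\section{Long-term causal inference from short experiments}\label{sec:lt}

The preceding models are bilinear, so only second derivatives matter in them. We now give a design in which higher orders matter too.

A treatment is assigned with probability $1/2$, independently of $X$. The outcome is the length $S$ of a spell, such as a job or a subscription. Given $X$ and $D=i$, the spell continues in each period with probability $\eta_i(X)\in(0,1)$. The experiment records $\min(S,T)$, and the target is the effect on survival to a horizon $H$:
\begin{align*}
\mu=\E[\eta_1(X)^H-\eta_0(X)^H].
\end{align*}
Let $W$ collect $D$, $D\one\{S\ge j\}$ and $(1-D)\one\{S\ge j\}$ for $1\le j\le T$. Both functions have smoothness $s$, and $m$ is given by (\ref{eq:m}). Define
\begin{align*}
v_m(\theta)=\min_{w\in\R^T}\Big\{(1-\theta)\sum_{j=1}^Tw_j^2\theta^{2H-j}:\ \sum_{j=1}^Tw_jj^r=\sum_{j=1}^Hj^r\ \text{ for }0\le r<m\Big\}.
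\end{align*}

\begin{theorem}\label{thm:lt}
In this model,
\begin{align*}
\sigma_s^2=\Var(\eta_1^H-\eta_0^H)+2\,\E[v_m(\eta_1)+v_m(\eta_0)].
\end{align*}
The bound is infinite exactly when $H>T$ and $s<d/(2T+2)$. If it is finite and $d/(2s)$ is not an integer, the conditions of Theorem \ref{thm:upper} hold.
\end{theorem}

One period identifies the long-term effect. Further periods overidentify it, and each of them lowers the smoothness needed for root-$n$ extrapolation. The constraints defining $v_m$ are the classical first-order constraints for a larger model, in which the log continuation probability is a polynomial of degree $m-1$ in elapsed time. Heterogeneity is known to mimic duration dependence \citep{La}. Here all heterogeneity is observed, yet its roughness costs exactly as much as allowing duration dependence of that degree.

Table \ref{tab} evaluates the bound for $T=3$, $H=4$ and $\eta_1=\eta_0=1/2$. The optimal weights for $m=1,2,3$ are $(16,8,4)/7$, $(0,2,2)$ and $(2,-2,4)$.

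\begin{table}[htbp]
\centering
\caption{The attainable bound in a three-period experiment}\label{tab}
\begin{tabular}{lcccc}
\toprule
Smoothness & $m$ & Usable restrictions & $\sigma_s^2$ & Coverage limit\\
\midrule
$s>d/4$ & 1 & 5 & $1/7$ & 0.95\\
$d/6<s<d/4$ & 2 & 3 & $3/8$ & 0.77\\
$d/8<s<d/6$ & 3 & 1 & $19/16$ & 0.50\\
$s<d/8$ & $\ge4$ & 1 & $\infty$ & 0\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.85\textwidth}{\footnotesize Notes: The third column is $d_W-\rank\nabla_sp$. The last column is the bound from Theorem \ref{thm:lower} on the worst-case coverage of any interval with the classical 95\% length.}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Efficiency gains and testability remain equivalent under uniform validity, once the tangent space is enlarged by the higher derivatives that rough nuisance functions can imitate. The resulting bound is sharp, and computing it requires only a least squares problem at each covariate value. It shows when the gain from overidentification is free, when it is lost, and when the restrictions are needed to obtain the root-$n$ rate.

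Our results leave three cases open. We do not give the exact constant at critical smoothness values. The estimator takes $s$ as known. Finally, $W$ is finite dimensional, so bridge functions of continuous proxies are not covered.

\appendix
\numberwithin{equation}{section}
\section{Technical proofs}

For the lower bounds, fix an interior $P_0$, and write $\eta_0$, $\Sigma_0$ and $\E_0$ for its nuisance function, conditional variance and expectation. Put $U=\Sigma_0(X)^{-1}(W-p(\eta_0(X)))$, which is bounded.

A \emph{direction} is a triple $(g_0,c,g)$. Here $g_0(X)$ is bounded with mean zero, $c:[0,1]^d\to\R^\Gamma$ is infinitely differentiable, and $g(O)$ is bounded with $\E_0[g|X]=0$. Its score and slope are
\begin{align*}
u=g_0+\big(\nabla_sp(\eta_0)c\big)'U+g,\qquad \Delta=\E_0\big[g_0\,\chi(\eta_0)+c'\nabla_s\chi(\eta_0)\big].
\end{align*}
It is \emph{admissible} if $\E_0[gW|X]=0$. The first lemma shows that mixtures over the model generate all admissible scores.

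\begin{lemma}\label{lem:lan}
For each direction, each $t\in\R$ and all large $n$, there is a random distribution $P_{n,t}$ with the following properties. Let $Q_{n,t}$ be the law of a sample obtained by drawing $P_{n,t}$ and then $n$ iid observations from it.
\begin{enumerate}[label=(\alph*)]
\item The law of $P_{n,0}$ does not depend on the direction. For the direction $(0,0,g)$, $P_{n,t}$ has the law of $P_{n,0}+tgP_0/\sqrt n$.
\item For an admissible direction and any $\delta>0$, every realization of $P_{n,t}$ lies in $\mathbf{B}_\delta(P_0)$ for large $n$. Moreover, $\sqrt n(\mu(P_{n,t})-\mu_n)\to t\Delta$ in probability, where $\mu_n$ is the mean of $\mu(P_{n,0})$.
\item Under $Q_{n,0}$, $\log(dQ_{n,t}/dQ_{n,0})=tZ_n-t^2\E_0[u^2]/2+o_P(1)$. The variables $Z_n$ of finitely many directions are jointly asymptotically normal, with mean zero and the covariances of their scores under $P_0$.
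\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\Gamma_2=\{\gamma\in\Gamma:|\gamma|\ge2\}$. Choose $\epsilon>0$ with $(1+2\epsilon)\gamma\cdot s<d/2$ on $\Gamma_2$, and set
\begin{align*}
b=1/\lceil n^{(1+\epsilon)/d}\rceil,\qquad \rho=n^{-(1+2\epsilon)/d}.
\end{align*}
Then $\sqrt n\rho^{\gamma\cdot s}\to\infty$ for $\gamma\in\Gamma_2$. Divide $[0,1]^d$ into $M=b^{-d}$ cubes of side $b$, with centers $x_j$. Take a smooth function $\kappa_n$ with values in $[0,1]$ that vanishes near the faces of the cubes and equals one at distance at least $b/\log n$ from them. It can be chosen with derivatives of each order $r$ of size $O((\log n/b)^r)$.

For $\xi\in[-1,1]^k$, put $y(\xi)=(\rho^{s_i}\xi_i)_{i\le k}$, and let $\bar\E$ average over uniform $\xi$. Monomials are linearly independent. So for $\gamma\in\Gamma_2$ there is a polynomial $H_\gamma$ with
\begin{align*}
\bar\E[H_\gamma(\xi)\xi^\beta]=\gamma!\,\one\{\beta=\gamma\}\qquad\text{for all }\beta\in\Gamma\cup\{0\}.
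\end{align*}
Fix an integer $J$ with $J\min_is_i\ge d/2$. Uniformly over functions $F$ whose derivatives up to order $J$ have a common bound near zero,
\begin{align}\label{eq:key}
\rho^{-\gamma\cdot s}\,\bar\E[H_\gamma(\xi)F(y(\xi))]=\partial^\gamma F(0)+o(1).
\end{align}
To see this, expand $F$ to order $J-1$. Among the monomials with exponents in $\Gamma\cup\{0\}$, only $\gamma$ contributes. All other monomials and the remainder are $O(\rho^{d/2})$, and $\gamma\cdot s<d/2$.

Let $\tau=t/\sqrt n$. Draw $\xi_1,\dots,\xi_M$ independently, with densities
\begin{align}\label{eq:prior}
1+\tau\sum_{\gamma\in\Gamma_2}c_\gamma(x_j)\rho^{-\gamma\cdot s}H_\gamma(\xi_j)
\end{align}
relative to the uniform law. These integrate to one and are positive for large $n$. Let $c^1\in\R^k$ collect the first-order coordinates of $c$. For $x$ in cube $j$, set
\begin{align*}
\eta_\tau(x)=\eta_0(x)+\tau c^1(x)+\kappa_n(x)y(\xi_j),
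\end{align*}
and define
\begin{align}\label{eq:density}
\frac{dP_{n,t}}{dP_0}=(1+\tau g_0)\Big(1+\big[p(\eta_\tau(X))-p(\eta_0(X))\big]'U+\tau g\Big).
\end{align}
The second factor has conditional mean one given $X$, and the product tends to one uniformly. Part (a) is immediate.

\emph{Part (b).} For an admissible direction, $\E_0[WU'|X]=I$ gives $\E[W|X]=p(\eta_\tau(X))$ under $P_{n,t}$. Coordinate $i$ of the random part of $\eta_\tau$ is smooth, with derivatives of order $r$ of size $O(\rho^{s_i}(\log n/b)^r)$. Its H\"older norm is therefore $O((\rho\log n/b)^{s_i})=o(1)$. Since $P_0$ is interior, $P_{n,t}\in\mathbf{B}_\delta(P_0)$ for large $n$.

The variable $\mu(P_{n,t})$ is a sum of $M$ independent terms of size $O(1/M)$, so its variance is $O(1/M)=o(1/n)$. To find its mean, apply (\ref{eq:key}) to $F(y)=\chi(\eta_0(x)+\tau c^1(x)+\kappa_n(x)y)$ and integrate over $x$. Since $c$ is continuous and $\kappa_n=1$ outside a set of measure $o(1)$, the mean is $\mu_n+\tau(\Delta+o(1))$.

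\emph{Part (c).} Under $Q_{n,0}$, the covariates are iid with their $P_0$ law. The probability that some cube holds more than $\bar N$ of them is at most $M(Ln/M)^{\bar N+1}$. This tends to zero for a large fixed $\bar N$, and we work on the complementary event. The expected number of observations that share a cube is $O(n^2/M)=o(n)$. Hence all but $o_P(n)$ observations are alone in their cube and have $\kappa_n(X)=1$.

Given the covariates, different cubes are independent. Let $\mathcal L_j(\tau)$ be the conditional density of the data in an occupied cube $j$, relative to $P_0$. It is the $\bar\E$-average of (\ref{eq:prior}) times a product of at most $\bar N$ copies of the second factor in (\ref{eq:density}). That product has bounded derivatives of each order in $(\tau,y)$. Applying (\ref{eq:key}) to it and to its $\tau$-derivatives shows that the first three derivatives of $\mathcal L_j$ are uniformly bounded. Also $\mathcal L_j(0)=1+o(1)$. Therefore
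\begin{align*}
\log\frac{\mathcal L_j(\tau)}{\mathcal L_j(0)}=\tau\zeta_j+\frac{\tau^2}{2}(\tilde\zeta_j-\zeta_j^2)+O(|\tau|^3),\qquad
\zeta_j=\frac{\partial_\tau\mathcal L_j(0)}{\mathcal L_j(0)},\quad \tilde\zeta_j=\frac{\partial_\tau^2\mathcal L_j(0)}{\mathcal L_j(0)}.
\end{align*}
The variables $\zeta_j$ and $\tilde\zeta_j$ are bounded. They have conditional mean zero under $Q_{n,0}$, because $\mathcal L_j(\tau)$ integrates to one.

Consider a cube with a single observation at which $\kappa_n=1$. By (\ref{eq:key}), $\zeta_j=u-g_0+o(1)$ uniformly, and the conditional law of the observation has density $1+o(1)$ relative to $P_0$. The other occupied cubes number $o_P(n)$. Hence $n^{-1}\sum_j\zeta_j^2$ and its conditional mean both tend to $\E_0(u-g_0)^2$, and $n^{-1}\sum_j\tilde\zeta_j$ tends to zero, in probability. The same argument applies to cross products for two directions. The Lindeberg theorem, conditional on the covariates, now gives the normal limit of $n^{-1/2}\sum_j\zeta_j$.

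The covariates contribute the factor $\prod_i(1+\tau g_0(X_i))$, which has the usual expansion. Since $g_0$ is orthogonal to $u-g_0$, part (c) follows with $Z_n=n^{-1/2}(\sum_ig_0(X_i)+\sum_j\zeta_j)$.
\end{proof}

We also use an elementary fact. If $f(c,x)$ is a quadratic polynomial in $c$ with bounded measurable coefficients, then
\begin{align}\label{eq:swap}
\sup_{c(\cdot)\text{ smooth}}\E_0f(c(X),X)=\E_0\sup_cf(c,X).
\end{align}
Indeed, enumerate a dense set of vectors $c$, and at each $x$ select the best of the first $r$. These selections approach the right side by monotone convergence, and each is an $L^2$ limit of smooth functions.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For a matrix $B$, a vector $a$ and a positive definite $\Sigma$,
\begin{align*}
\min\{\lambda'\Sigma\lambda:B'\lambda=a\}=\sup_c\{2c'a-c'B'\Sigma^{-1}Bc\},
\end{align*}
and both sides are infinite if the constraint cannot be met. Take $g_0=\chi(\eta_0)-\mu(P_0)$ and $g=0$, and write $I=\E_0u^2$. By (\ref{eq:swap}), $\sigma_s^2(P_0)$ is the supremum of $2\Delta-I$ over smooth $c$. We may restrict to $I>0$ by adding a small constant to a first-order coordinate of $c$. Since $\Delta^2/I\ge2\Delta-I$, it suffices to prove the theorem with $|\Delta|/\sqrt I$ in place of $\sigma_s(P_0)$. By approximation from below, we may also take $\ell$ bounded and Lipschitz.

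Put $T_n=\sqrt n(\hat\mu-\mu_n)$. The worst-case risk is at least the average risk over $P_{n,t}$. By Lemma \ref{lem:lan}(b), for each fixed $t$ this average is $\E_{Q_{n,t}}\ell(|T_n-t\Delta|)+o(1)$. The H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{VW} states that, for any experiments with the expansion in Lemma \ref{lem:lan}(c) and any statistics $T_n$,
\begin{align*}
\sup_{\mathcal F\subset\R\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal F}\ \E_{Q_{n,t}}\ell(|T_n-t\Delta|)\ge\E\,\ell\big(|\Delta\mathcal N|/\sqrt I\big).
\end{align*}
This proves the theorem.
\end{proof}

For the upper bounds, we first record a property of the jackknife. Fix $J\ge2$. Let $\omega_0,\dots,\omega_{J-1}$ solve the Vandermonde system $\sum_l\omega_l2^{lr}=\one\{r=0\}$, $0\le r<J$.

\begin{lemma}\label{lem:jack}
Let $F_1,\dots,F_N$ be iid with mean $\nu$ and values in a bounded closed convex subset of a separable Hilbert space. Let $G$ be a real function with bounded continuous derivatives up to order $2J$ on a neighborhood of that set. Suppose that $2^{J-1}$ divides $N$. Split the sample into $2^l$ equal blocks, let $G_l$ be the average of $G$ at the block means, and put $\hat G=\sum_l\omega_lG_l$. Then
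\begin{align*}
\hat G=G(\nu)+DG(\nu)(\bar F-\nu)+\mathcal R,\qquad |\E\mathcal R|\le CN^{-J},\qquad \E\mathcal R^2\le CN^{-2},
\end{align*}
where $\bar F$ is the sample mean and $C$ depends only on $J$ and the bounds.
\end{lemma}

\begin{proof}
Evaluate a bounded $r$-linear form at $(\bar F-\nu,\dots,\bar F-\nu)$ and expand the sums. A term has mean zero unless every sample index in it occurs at least twice. A pattern with $v\le r/2$ distinct indices contributes $N(N-1)\cdots(N-v+1)N^{-r}$ times a bounded constant that does not depend on $N$. So the expectation is a polynomial in $1/N$ with bounded coefficients and no power below $r/2$. Applied to products of inner products, this gives $\E\|\bar F-\nu\|^{2r}\le CN^{-r}$.

A Taylor expansion to order $2J-1$ now yields $\E G(\bar F)=G(\nu)+\sum_{r=1}^{J-1}a_rN^{-r}+O(N^{-J})$, with $a_r$ free of $N$. For blocks of size $N/2^l$, the $r$th term is multiplied by $2^{lr}$, so the weights cancel it. The linear part of every $G_l$ is $DG(\nu)(\bar F-\nu)$. The remaining part has second moment $O(N^{-2})$, by the bound on the second derivative.
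\end{proof}

\begin{lemma}\label{lem:est}
Assume (C1) and (C3). Let $\lambda(\theta,x)$ solve (\ref{eq:orth}) for all $\theta$ and $x$. Suppose that it is measurable in $x$, and that its $\theta$-derivatives of each order, including zero, are bounded on compact sets uniformly in $x$. Put
\begin{align*}
a(O,\theta)=\chi(\theta)+\lambda(\theta,X)'(W-p(\theta)),\qquad \psi_P=a(O,\eta(X)).
\end{align*}
There are bounded estimators $\hat\mu_\lambda$ and $\hat\sigma_\lambda$ such that
\begin{align*}
n\,\E_P\Big(\hat\mu_\lambda-\frac1n\sum_{i=1}^n\psi_P(O_i)\Big)^2\to0,\qquad \E_P\big|\hat\sigma^2_\lambda-\Var_P\psi_P\big|\to0.
\end{align*}
Both limits are uniform over $P\in\mathbf{P}_s$ and over functions $\lambda$ with common derivative bounds.
\end{lemma}

\begin{proof}
\emph{Definition of the estimator.} Let $r^*=\min\{\gamma\cdot s:\gamma\cdot s>d/2\}$ and $\underline s=\min(1,s_1,\dots,s_k)$. Choose $\epsilon>0$ with $(1-\epsilon)r^*>d/2$. Choose integers $J\ge2$ and $\bar r$ with $\epsilon J>1/2$ and $(\bar r+1)\underline s\ge\max_is_i$. Use $M=b^{-d}$ cubes of side $b=1/\lceil n^{(1-\epsilon)/d}\rceil$.

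In a given cube, rescaled to $[0,1]^d$, let $B(x)$ be the vector of monomials of degree at most $\lceil\max_is_i\rceil$. The rescaled density of $X$ lies in $[L^{-2},L^2]$. So the population Gram matrix of $B$ lies in a fixed compact set of positive definite matrices. Let $\iota$ be a smooth, compactly supported matrix function that equals the inverse near this set.

Since $p$ is an injective immersion, it is an embedding near $K$. Hence there is a smooth, compactly supported $\varphi$ with $\varphi(p(\theta))=\theta$ on $K$. Put $\tilde a(O,\theta)=\theta+\Lambda(\theta)(W-p(\theta))$. Multiply $a$ and $\tilde a$ by a smooth cutoff in $\theta$ that equals one on a convex neighborhood of $K$ and has compact support in $\Theta$, and extend them by zero.

A coefficient matrix $\beta$ represents the $\R^k$-valued polynomial $\beta B(x)$. To an observation in the cube, attach
\begin{align*}
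F=\Big(W,\quad B(X)B(X)',\quad \beta\mapsto\tilde a(O,\beta B(X))B(X)',\quad \beta\mapsto a(O,\beta B(X))\Big).
\end{align*}
For $\nu=(\nu_1,\dots,\nu_4)$ of the same type, let $\beta_0$ represent the constant $\varphi(\nu_1)$, and define
\begin{align*}
\beta_{r+1}=\nu_3(\beta_r)\,\iota(\nu_2),\qquad G(\nu)=\nu_4(\beta_{\bar r}).
\end{align*}
At a sample mean of $F$, the function $G$ carries out steps (1)--(3) of Section \ref{sec:main}.

The third component of $F$ is bounded by a constant $C_0$ for all $\beta$. So whenever $\sup|\nu_3|<C_0+1$, the iterates $\beta_r$ stay strictly inside a fixed ball. Regard the last two components of $F$ as elements of an $L^2$ Sobolev space on that ball, of order high enough to embed in $C^{2J+1}$. Then $F$ is bounded in a separable Hilbert space. The evaluation map $(f,\beta)\mapsto f(\beta)$ is linear in $f$ and has bounded continuous derivatives up to order $2J$ on bounded sets. By the chain rule, $G$ satisfies the conditions of Lemma \ref{lem:jack} on the closed convex hull of the values of $F$. The bounds are the same for all cubes and all $n$.

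Let cube $j$ hold $N_j$ observations. Drop the last $N_j\bmod 2^{J-1}$ of them and form $\hat G_j$ as in Lemma \ref{lem:jack}, with $\hat G_j=0$ if none remain. Set $\hat\mu_\lambda=\sum_j(N_j/n)\hat G_j$.

\emph{Approximation error.} Fix a cube, let $\nu$ be the mean of $F$ in it, and write $\eta^r=\beta_rB$ for the resulting iterates. We claim that, uniformly on the cube,
\begin{align}\label{eq:iter}
|\eta^r_i-\eta_i|\le Cb^{\min\{s_i,(r+1)\underline s\}}.
\end{align}
For $r=0$, this follows from $\nu_1=p(\eta(x))+O(b^{\underline s})$.

Suppose that it holds for $r$. For large $n$, the cutoff then equals one at $\eta^r(x)$. Let $\Pi$ be the population least squares projection on $B$. It is bounded in the supremum norm and reproduces polynomials, so $|\Pi\eta_i-\eta_i|\le Cb^{s_i}$. Moreover,
\begin{align*}
\eta^{r+1}_i-\Pi\eta_i=\Pi\big[\eta_i^r+\lambda_i(\eta^r)'(p(\eta)-p(\eta^r))-\eta_i\big].
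\end{align*}
Expand the bracket in $\eta-\eta^r$ to a high fixed order. By (C3), it is bounded by a constant times a finite sum of terms $|(\eta-\eta^r)^\gamma|$ with $|\gamma|\ge2$ and $\gamma\cdot s\ge s_i$. If $s_l\le(r+1)\underline s$ for every coordinate $l$ occurring in such a term, the term is $O(b^{\gamma\cdot s})=O(b^{s_i})$. Otherwise, one factor is $O(b^{(r+1)\underline s})$ and another is $O(b^{\underline s})$. This proves (\ref{eq:iter}).

In particular, $|\eta_i^{\bar r}-\eta_i|\le Cb^{s_i}$. Now expand (\ref{eq:bias}) with $\theta=\eta^{\bar r}(x)$ and $\tilde\theta=\eta(x)$. By (\ref{eq:orth}) and (C1), all monomials with $\gamma\cdot s\le d/2$ vanish. Since $\E[\psi_P|X]=\chi(\eta(X))$, we obtain
\begin{align}\label{eq:approx}
G(\nu)=\E[\psi_P\,|\,\text{cube}]+O(b^{r^*}).
\end{align}

\emph{Linear term.} By the chain rule,
\begin{align*}
DG(\nu)(F-\nu)=a(O,\eta^{\bar r}(X))-G(\nu)+\big\langle\nabla\nu_4(\beta_{\bar r}),\,D\beta_{\bar r}(\nu)(F-\nu)\big\rangle.
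\end{align*}
The first-order equations in (\ref{eq:orth}) imply that $\E[\nabla_\theta a(O,\theta)|X]$ vanishes at $\theta=\eta(X)$. Hence $\nabla\nu_4(\beta_{\bar r})=O(b^{\underline s})$. The linear term therefore equals $\psi_P-\E[\psi_P|\text{cube}]$ plus an error of size $O(b^{\underline s})$. This error has mean zero in the cube, since both other expressions do.

\emph{Aggregation.} By a Chernoff bound, all $N_j$ exceed $nb^d/(2L)\asymp n^\epsilon$ outside an event of probability $o(1/n)$. That event is negligible because all quantities are bounded. Condition on which cube each observation falls in, and let $\bar\psi_j$ be the sample mean of $\psi_P$ in cube $j$. The differences $\hat G_j-\bar\psi_j$ are then independent.

By Lemma \ref{lem:jack} and (\ref{eq:approx}), their means are $O(b^{r^*}+n^{-\epsilon J})=o(n^{-1/2})$. Their variances are $O(b^{2\underline s}/N_j+N_j^{-2})$, since the dropped observations change $\bar\psi_j$ by $O(1/N_j)$. The sum with weights $N_j/n$ thus has mean $o(n^{-1/2})$ and variance $O(b^{2\underline s}/n+M/n^2)=o(1/n)$. This is the first claim.

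Finally, let $\hat\eta_i$ be $\varphi$ evaluated at the sample mean of $W$ in the cube of observation $i$. Let $\hat\sigma_\lambda^2$ be the sample variance of the $a(O_i,\hat\eta_i)$. Hoeffding's inequality and a union bound give $\max_i|\hat\eta_i-\eta(X_i)|\to0$ in probability, uniformly in $P$. The second claim follows by boundedness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[1/L,\sup|W|^2]$. For a measurable $\Omega:[0,1]^d\to\mathcal S$, define
\begin{align*}
\lambda_\Omega(\theta,x)=\Omega(x)^{-1}\nabla_sp\,\big(\nabla_sp'\,\Omega(x)^{-1}\nabla_sp\big)^+\nabla_s\chi,
\end{align*}
where $+$ denotes the Moore--Penrose inverse. This is the solution of (\ref{eq:orth}) that minimizes $\lambda'\Omega(x)\lambda$. By (C2), it is a smooth function of $\theta$ and $\Omega(x)$. So Lemma \ref{lem:est} applies uniformly in $\Omega$. The corresponding $\psi_{P,\Omega}$ is bounded, has mean $\mu(P)$, and has variance at least $\sigma_s^2(P)$, with equality when $\Omega=\Sigma$.

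Set aside $\lfloor\sqrt n\rfloor$ observations. On a grid of about $n^{1/4}$ cubes, compute their within-cube sample covariances of $W$ and project these on $\mathcal S$. Call the result $\hat\Omega$, with an arbitrary value in empty cubes. Let $\hat\mu$ and $\hat\sigma$ be the estimators of Lemma \ref{lem:est}, computed from the other observations with $\lambda_{\hat\Omega}$. Conditional on $\hat\Omega$, the normalized risk is $\Var_P\psi_{P,\hat\Omega}+o(1)$, uniformly. This gives the bounded risk. The Berry--Esseen theorem gives the coverage statement.

For any $P_0\in\mathbf{P}_s$, the population within-cube covariances converge to $\Sigma_0$ in $L^1$, because cube averages of a bounded function converge to it in $L^1$. Replacing $P_0$ by $P\in\mathbf{B}_\delta(P_0)$ changes those covariances by $O(\delta)$. It also changes $\eta=\varphi(\E[W|X])$ by $O(\delta)$. The sampling errors vanish uniformly. Hence $\E_P\|\hat\Omega-\Sigma_0\|_{L^1}\le C\delta+o(1)$, and
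\begin{align*}
\E_P\big|\Var_P\psi_{P,\hat\Omega}-\sigma_s^2(P_0)\big|\le C\delta+o(1)
\end{align*}
uniformly on $\mathbf{B}_\delta(P_0)$. This proves the limit in (i). Taking $P=P_0$ proves the consistency of $\hat\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $\zeta(X)=\E_0[Wg|X]$ and $g^\perp=g-\zeta'U$. Then $\E_0[g^\perp|X]=0$ and $\E_0[g^\perp W|X]=0$. The distance $\varrho$ from $g$ to $\mathscr{T}_s(P_0)$ satisfies
\begin{align*}
\varrho^2=\E_0\min_c\big(\zeta-\nabla_sp(\eta_0)c\big)'\Sigma_0^{-1}\big(\zeta-\nabla_sp(\eta_0)c\big).
\end{align*}

To bound the power, apply Lemma \ref{lem:lan} with $t=1$ to two directions. The first is the admissible direction $(0,c,g^\perp)$, with score $u$. The second is $(0,0,g)$. A uniformly valid test has level at most $\alpha+o(1)$ under the first mixture. Its smallest power is at most its power under the second, by part (a). By part (c) and Le Cam's third lemma, the log likelihood ratio of the second mixture to the first converges under the first to $N(-\|g-u\|^2/2,\|g-u\|^2)$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(\|g-u\|-z_{1-\alpha})$. By (\ref{eq:swap}), the infimum of $\|g-u\|$ over smooth $c$ is $\varrho$.

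If $\varrho=0$, the constant test attains this bound. Otherwise, let $\Sigma_0(x)\lambda(\theta,x)$ be the residual of $\zeta(x)$ after projection on $\Ran\nabla_sp(\theta)$ in the inner product $\Sigma_0(x)^{-1}$. Then $\lambda$ solves (\ref{eq:orth}) with $\chi=0$, and by (C2) it meets the conditions of Lemma \ref{lem:est}. Reject when
\begin{align*}
\sqrt n\,\hat\mu_\lambda>z_{1-\alpha}\max(\hat\sigma_\lambda,\varrho/2).
\end{align*}
Since $\E_P\psi_P=0$ on $\mathbf{P}_s$, the lemma and the central limit theorem show that this test is uniformly valid.

For $P\in\mathbf{B}_\delta(P_0)$ with $\delta<1$, the likelihood ratio of $(P+gP_0/\sqrt n)^n$ to $P^n$ has a uniformly bounded second moment. So the remainders in Lemma \ref{lem:est} remain negligible in probability under the alternative. There, $n^{-1/2}\sum_i\psi_P(O_i)$ has mean $\E_0[\psi_Pg]=\varrho^2+O(\delta)$ and variance $\varrho^2+O(\delta)+o(1)$. The guaranteed local power is therefore $\Phi(\varrho-z_{1-\alpha})$.

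For the equivalence, let $e_l$ be the $l$th unit vector. The mean of $W_l$ corresponds to $\chi=p_l$, for which $\lambda=e_l$ always solves (\ref{eq:orth}). By Theorems \ref{thm:lower} and \ref{thm:upper}, its local minimax variance is $\sigma_s^2(P_0)$. This equals $\Var W_l$ exactly when $e_l$ is the minimizing solution, that is, when $\Sigma_0e_l\in\Ran\nabla_sp(\eta_0)$ almost surely. The same condition says that $g=W_l-p_l(\eta_0)$ lies in $\mathscr{T}_s(P_0)$. The vectors $\Sigma_0e_l$ span $\R^{d_W}$. So under (i) the condition fails for some $l$, which gives (ii) and (iii). If (i) fails, then $\mathscr{T}_s(P_0)=L_0^2(P_0)$, and both (ii) and (iii) fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uc}]
The first-order equations leave a two-dimensional family of signals:
\begin{align*}
R(h_1-h_0)+\frac{RD(Y-h_1)}{e}-\big[q_1R(1-D)+q_0(1-R)\big](Y-h_0)+cR(D-e),
\end{align*}
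where $q_1(1-e)\pi+q_0(1-\pi)=\pi$. Direct calculation shows that the bias (\ref{eq:bias}) is $(q_0/\pi)(\tilde\pi-\pi)(\tilde h_0-h_0)$. So (\ref{eq:orth}) adds the constraint $q_0=0$ below the threshold, and adds nothing above it. In each case the solution set is nonempty and has constant dimension, which gives (C2).

The terms of the signal are uncorrelated given $X$. It is optimal to set $c=0$ and minimize $q_1^2(1-e)\pi v_0+q_0^2(1-\pi)v_*$ under the constraints. This gives the formula.

For (C3), use the signals $R$, $h_1+RD(Y-h_1)/(e\pi)$ and $h_0+R(1-D)(Y-h_0)/((1-e)\pi)$. The first is unbiased for $\pi$. The others have bias $(\tilde\pi-\pi)(\tilde h_j-h_j)/\pi$, whose exponent is not in $\Gamma(s_{h_j})$.

The only nonzero higher derivatives of $p$ and $\chi$ are those in $(\pi,h_0)$ and $(\pi,h_1)$. So (C1) holds unless $s_\pi+s_{h_1}=d/2$. In that case, the conditions are to be read with $s_{h_1}$ slightly lowered and the H\"older radius enlarged. The larger model has the same bound, so the conclusions of Theorem \ref{thm:upper} hold on $\mathbf{P}_s$ as well.
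\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
Let $q_z$ be the coefficient of $A\one\{Z=z\}Y$ in the signal. The first-order equations for $t$ and $\pi$ determine all other coefficients, and the signal becomes $Rh_V+Aq_Z(Y-h_V)$. The first-order equations for $h$ read $\sum_zq_zt_{zv}=\pi_v$. The bias is then
\begin{align*}
\sum_v\Big(\sum_zq_z(\tilde t_{zv}-t_{zv})-(\tilde\pi_v-\pi_v)\Big)(\tilde h_v-h_v).
\end{align*}
The monomials in $(\pi,h)$ cannot be removed, and those in row $z$ of $t$ vanish exactly when $q_z=0$. This proves both formulas.

Under the rank condition, the solution set is nonempty and has constant dimension, which gives (C2). Condition (C1) holds because the only nonzero higher derivatives are those in $(t,h)$ and $(\pi,h)$. For (C3), the coordinates of $t$ and $\pi$ have unbiased signals among the coordinates of $W$. For $h$, use $h+t^+e_ZA(Y-h_V)$, where $e_Z$ is the indicator vector of $Z$. Its bias is $t^+(\tilde t-t)(\tilde h-h)$, whose exponents are not in $\Gamma(s_h)$.
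\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lt}]
In one arm, put $M_j(\theta)=\one\{S\ge j\}-\theta\one\{S\ge j-1\}$. Under continuation probability $\theta$, these variables have mean zero, are uncorrelated, and have variances $\theta^j(1-\theta)$. Under $\tilde\theta$, their means are $\tilde\theta^{j-1}(\tilde\theta-\theta)$. Every signal can be written as
\begin{align*}
\chi+c(D-\tfrac12)+2D\sum_{j=1}^Tw_{1j}\theta_1^{H-j}M_j(\theta_1)-2(1-D)\sum_{j=1}^Tw_{0j}\theta_0^{H-j}M_j(\theta_0).
\end{align*}
Its bias is the difference between the two arms of
\begin{align*}
(\tilde\theta-\theta)\,\theta^{H-1}\Big[\sum_{j=1}^Tw_j(\tilde\theta/\theta)^{j-1}-\sum_{j=1}^H(\tilde\theta/\theta)^{j-1}\Big].
\end{align*}
So (\ref{eq:orth}) requires that, in each arm, the bracket and its first $m-1$ derivatives vanish at $\tilde\theta=\theta$. Equivalently, $\sum_{j\le T}w_jf(j)=\sum_{j\le H}f(j)$ for all polynomials $f$ of degree below $m$. Minimizing the variance gives $c=0$ and the stated formula.

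The constraints have the constant rank $\min(m,T)$ in each arm. They are solvable if $m\le T$, by the Vandermonde determinant, and if $H\le T$, by $w_j=\one\{j\le H\}$. If $m>T$ and $H>T$, the polynomial $f(j)=\prod_{i=1}^T(j-i)$ makes the left side zero and the right side positive. Finally, $m>T$ is equivalent to $s<d/(2T+2)$. Condition (C3) is automatic under common smoothness, and (C1) holds when $d/(2s)$ is not an integer.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Ai and Chen(2012)]{AC} Ai, C. and X. Chen (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{Journal of Econometrics} 170, 442--457.
\bibitem[Bhattacharyya(1946)]{Bh} Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.
\bibitem[Birg\'e and Massart(1995)]{BM} Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 11--29.
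\bibitem[Bonhomme et al.(2024)]{BJW} Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint.
\bibitem[Chamberlain(1992)]{Cham} Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.
\bibitem[Chen and Santos(2018)]{CS} Chen, X. and A. Santos (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.
\bibitem[Chen and Xie(2025)]{CX} Chen, X. and H. Xie (2025). On local overidentification and efficiency gains in modern causal inference and data combination. arXiv preprint.
\bibitem[Chesher(1984)]{Ch} Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52, 865--872.
\bibitem[Dhaene and Jochmans(2015)]{DJ} Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.
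\bibitem[Graham and Rotnitzky(2026)]{GR} Graham, E. and A. Rotnitzky (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
\bibitem[Imbens et al.(2025)]{IKMW} Imbens, G., N. Kallus, X. Mao, and Y. Wang (2025). Long-term causal inference under persistent confounding via data combination. \emph{Journal of the Royal Statistical Society B} 87, 362--388.
\bibitem[Jin et al.(2025)]{JMS} Jin, J., L. Mackey, and V. Syrgkanis (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv preprint.
\bibitem[Lancaster(1979)]{La} Lancaster, T. (1979). Econometric methods for the duration of unemployment. \emph{Econometrica} 47, 939--956.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
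\bibitem[Li et al.(2023)]{LMLZ} Li, X., W. Miao, F. Lu, and X.-H. Zhou (2023). Improving efficiency of inference in clinical trials with external control data. \emph{Biometrics} 79, 394--403.
\bibitem[Liu et al.(2017)]{LMNR} Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\bibitem[Mackey et al.(2018)]{MSZ} Mackey, L., V. Syrgkanis, and I. Zadik (2018). Orthogonal machine learning: Power and limitations. \emph{Proceedings of the 35th International Conference on Machine Learning}.
\bibitem[Miao et al.(2018)]{MGT} Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Ritov and Bickel(1990)]{RB} Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics} 18, 925--938.
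\bibitem[Robins and Ritov(1997)]{RR} Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.
\bibitem[Robins et al.(2009)]{RTLV} Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
\bibitem[Shah and Peters(2020)]{SP} Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.
\bibitem[Shi et al.(2020)]{SMNT} Shi, X., W. Miao, J. C. Nelson, and E. J. Tchetgen Tchetgen (2020). Multiply robust causal inference with double-negative control adjustment for categorical unmeasured confounding. \emph{Journal of the Royal Statistical Society B} 82, 521--540.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
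\bibitem[Waterman and Lindsay(1996)]{WL} Waterman, R. P. and B. G. Lindsay (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
\end{thebibliography}

\end{document}
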